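# Almost Every Hybrid System Is Predictable from One Noiseless Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system applies one of finitely many affine maps, called modes, to its state. The choice depends on the position of the state relative to some hyperplanes, called guards. These systems have infinite Littlestone dimension, and known guarantees for predicting them online rely on fresh random noise in every round. We show that noise is almost never needed. Suppose that no product of the modes, written in homogeneous coordinates, has a repeated nonzero eigenvalue. Then a deterministic learner that knows neither the modes nor the guards predicts the next state exactly in all but $o(T)$ of $T$ rounds. The bound is uniform over guards, initial states and adversarial discrete inputs, and the system may be unstable or chaotic. Conversely, whenever the eigenvalue condition fails, adding one decaying input makes the system unlearnable. For Lebesgue almost every tuple of modes, in every dimension, the learner makes $O((T\log T)^{2/3})$ mistakes. On an open set of tuples, $\Omega(\sqrt T)$ mistakes are necessary.

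## 1 Introduction

A hybrid dynamical system combines continuous motion with discrete switching. In its most common discrete-time form, it has a state $x\in\mathbb R^d$, affine maps $A_1,\dots,A_K$ called *modes*, and functions $h_1,\dots,h_k$ called *guards*. The signs of the guards at the current state, possibly together with an external input, decide which mode acts next. This model describes relay and quantized feedback, contact in robotics, and recurrent networks with piecewise linear activations.

Raman, Subedi and Tewari (2025) studied the game in which a learner watches one trajectory of an unknown system and predicts each state before it appears. They characterized the optimal number of mistakes by a quantity they call the Evolution complexity. They also showed that this game can be easier than online classification, since the instances are produced by the system and not by an adversary. Their examples of this separation are built for the purpose. It is natural to ask whether it occurs for the systems used in control.

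Hybrid systems are the obvious test case. An adversary who places the states freely can run a binary search on a guard and force a constant rate of mistakes. For this reason, online learning of hybrid systems has been studied under the assumption that every state is randomly perturbed (Block and Simchowitz, 2022; Block et al., 2023). But a deterministic system does not place its states freely. We ask when it can carry out such a search by itself, and we find that this requires an exact coincidence among eigenvalues, which we call a *resonance*. Our contributions are as follows.

(i) **Without resonance, hybrid systems are learnable** (Theorem 3). This holds for unknown modes, arbitrary polynomial guards of bounded degree, every initial state and every sequence of discrete inputs. No noise, margin, stability or mixing is assumed. Almost every tuple of modes is nonresonant.

(ii) **Every resonance can be exploited** (Theorem 4). For hyperplane guards, the nonresonant tuples are exactly those that stay learnable when an input with a typical decay rate is attached.

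(iii) **Typical systems admit a polynomial rate with a dimension-free exponent** (Theorem 5). For almost every tuple of modes, $O((T\log T)^{2/3})$ mistakes suffice, even if the hyperplane guards are chosen after the modes. We also prove a lower bound of $\Omega(\sqrt T)$, and derive agnostic guarantees (Corollary 6).

The proof of (i) rests on a pumping lemma for matrix products. It shows that orbits can be rounded to a set of polynomial size, in a way that preserves the sign of any given guard at most times. The proof of (iii) shows that, for generic modes, every hyperplane meets the tree of reachable states sparsely. We verify this for one special tuple using Grace's apolarity theorem, and transfer it to almost every tuple by elimination theory. The passage from these structural facts to learners uses standard expert algorithms.

### 1.1 Related Works

The closest work is that of Block, Simchowitz and Tedrake (2023). They obtain regret of order $T^{35/36}$ for piecewise affine systems when each state is directionally smooth given the past. Their impossibility result without smoothness lets the adversary choose the instances. Their work builds on smoothed online learning (Rakhlin et al., 2011; Haghtalab et al., 2021; Block and Simchowitz, 2022). More recently, Voitovych et al. (2026) compete with any VC class along a linear system driven by random noise, and Wang and Tyagi (2026) study the estimation of switched systems from one trajectory. Those settings allow noise, which ours does not. On the other hand, a deterministic trajectory satisfies no smoothness condition. To our knowledge, no sublinear mistake bound was known for generic deterministic hybrid systems with unknown guards. Doron-Arad et al. (2026) prove mistake bounds for autoregressive generators through the Littlestone dimension, which is infinite here.

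Work on the entropy of piecewise affine maps counts itineraries as the initial state varies (Buzzi, 2001; Kruglikov and Rypdal, 2006). In our game the initial state is known and the guards vary, and positive entropy is no obstacle.

Several of our tools have antecedents. Lemma 8 combines the pumping lemmas for weighted automata (Jacob, 1980; Reutenauer, 1980; Okniński, 1998) with a density argument in the spirit of Bell et al. (2015). Lemma 10 is a variant of a lemma of Goemans, reported by Radzik (1998). The measure estimate in Lemma 13 follows the approach of Kaloshin and Rodnianski (2001).

## 2 Preliminaries

### 2.1 Hybrid Dynamical Systems

Let $\mathbf A=(A_1,\dots,A_K)$ be affine maps $A_i(x)=L_ix+b_i$ of $\mathbb R^d$. They need not be invertible. For a word $w=w_1\cdots w_n$ over $[K]$, write $A_w=A_{w_n}\circ\cdots\circ A_{w_1}$ and $A_w(x)=L_wx+b_w$. We regard $[K]^{<T}$, the set of words of length less than $T$, as a rooted tree.

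Fix a number of guards $k\ge1$, a degree $e\ge1$ and a finite input set $\mathcal U$.

**Definition (Hybrid class).** The class $\mathcal F(\mathbf A)$ consists of all maps
$$f(x,u)=A_i(x),\qquad i=\pi\big(\mathbb 1\{h_1(x)>0\},\dots,\mathbb 1\{h_k(x)>0\},\,u\big),$$
where $h_1,\dots,h_k$ are real polynomials of degree at most $e$ and $\pi:\{0,1\}^k\times\mathcal U\to[K]$ is any table. The class is *autonomous* if $|\mathcal U|=1$.

### 2.2 Learning-to-Predict in Hybrid Systems

Nature picks $f\in\mathcal F$ and announces $x_0$. In round $t\in[T]$ it announces an input $u_t$, the learner $\mathcal L$ outputs $\hat x_t$, and then $x_t=f(x_{t-1},u_t)$ is shown. The learner sees neither the active mode nor the signs of the guards. Define
$$\operatorname M_{\mathcal L}(T,\mathcal F)=\sup_{f,\;x_0,\;u_1,\dots,u_T}\mathbb E\sum_{t=1}^T\mathbb 1\{\hat x_t\ne x_t\}.$$

**Definition (Realizable learnability).** The class $\mathcal F$ is *learnable* if $\inf_{\mathcal L}\operatorname M_{\mathcal L}(T,\mathcal F)=o(T)$.

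For autonomous classes this is the game of Raman et al. (2025), whose Evolution complexity $\operatorname C_T(\mathcal F)$ is the optimal deterministic mistake bound. All our mistake upper bounds therefore bound $\operatorname C_T$.

### 2.3 Complexity Measures

We use sequential covers (Ben-David et al., 2009; Rakhlin et al., 2015), restricted to the states that the modes can reach.

**Definition (Orbit cover).** A set $\Psi$ of functions $[K]^{<T}\to\{0,1\}$ is an *orbit cover* for $(\mathbf A,x)$ if the following holds. For every guard $h$ and every word $w$ of length $T-1$, some $\psi\in\Psi$ satisfies $\psi(v)=\mathbb 1\{h(A_vx)>0\}$ for all prefixes $v$ of $w$. Let $N_T(\mathbf A)$ be the maximum over $x$ of the least size of an orbit cover.

The functions that depend only on the length of the word form a cover, so $N_T(\mathbf A)\le2^T$.

**Definition (Nonresonance).** For a nonempty word $w$, let $\lambda_1,\dots,\lambda_r$ be the nonzero complex eigenvalues of $L_w$, listed with multiplicity. The tuple $\mathbf A$ is *$e$-nonresonant* if, for every such $w$, the numbers
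$$\lambda_1^{n_1}\cdots\lambda_r^{n_r},\qquad n_j\in\mathbb Z_{\ge0},\quad n_1+\dots+n_r\le e,$$
are pairwise distinct.

For hyperplane guards, where $e=1$, this says that the nonzero eigenvalues of each $L_w$ are simple and different from $1$. The condition does not involve the translations $b_i$.

## 3 Warmup: Binary Search and Unknown Modes

Some condition on the modes is needed. The following system is essentially Example 1 of Kruglikov and Rypdal (2006), with a movable guard.

**Proposition 1.** *For the modes $(x,z)\mapsto(x\pm z,\,z/2)$ on $\mathbb R^2$, the autonomous class with one hyperplane guard has $\inf_{\mathcal L}\operatorname M_{\mathcal L}(T,\mathcal F)\ge T/2$.*

*Proof.* Start at $(0,1)$, draw $\theta$ uniformly from $(-2,2)$, and use the plus sign when $x<\theta$. Given the trajectory up to $(x_t,z_t)$, the threshold is uniform on $(x_t-2z_t,\,x_t+2z_t)$. So each next state is a fair choice between two points. ∎

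Our second observation reduces learning to covering, even when the modes are unknown. It is proved in Appendix A.

**Lemma 2 (Unknown modes).** *Let $R=K(d+1)$. There is a deterministic learner $\mathcal L^\star$, depending only on $d,K,k,e,\mathcal U$ and $T$, such that for every $\mathbf A$,*
$$\operatorname M_{\mathcal L^\star}(T,\mathcal F(\mathbf A))\le 8k(R+1)\log_2\big(N_T(\mathbf A)+1\big)+3\cdot2^k|\mathcal U|\log_2K .$$

## 4 Realizable Learnability

In Proposition 1, the linear parts have the eigenvalue $1$. Our main theorem says that no system can be unlearnable without a coincidence of this kind.

**Theorem 3 (Nonresonant systems are learnable).** *If $\mathbf A$ is $e$-nonresonant, then $\log N_T(\mathbf A)=o(T)$. Hence $\operatorname M_{\mathcal L^\star}(T,\mathcal F(\mathbf A))=o(T)$ for every $k$ and $\mathcal U$.*

The proof is in Appendix B, and its idea is as follows. After lifting to monomials, the modes and guards are linear. We show that for most times $t$ there is a short product $G$ of modes such that $h(Gx_t),h(G^2x_t),\dots$, up to a fixed power, are all at most a constant times $|h(x_t)|$. This holds for any modes. If $G$ has distinct eigenvalues, it follows that there is little cancellation when $h(x_t)$ is expanded in the eigenvectors of $G$. The sign of $h(x_t)$ is then determined by a few leading digits of the eigencoordinates of $x_t$, however close $x_t$ is to the guard. These rounded coordinates take only polynomially many values on the whole tree, so the VC dimension of the guards suffices.

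A resonant tuple can still be learnable, as the identity map shows. However, any resonance can be turned into a binary search by one decaying input. For $\rho\in(0,1)$ and $v\in\mathbb R^d$, let $\mathbf A^{\rho,v}$ consist of the $3K$ modes
$$(x,z)\mapsto(A_ix+\sigma zv,\ \rho z),\qquad i\in[K],\ \sigma\in\{-1,0,1\},$$
on $\mathbb R^{d+1}$.

**Theorem 4 (Every resonance can be exploited).** *Let $e=1$.*

*(i) If $\mathbf A$ is nonresonant, then $\mathcal F(\mathbf A^{\rho,v})$ is learnable for all $v,k,\mathcal U$ and all $\rho$ outside a countable set.*

*(ii) Otherwise there is a $v$ such that, for all sufficiently small $\rho$, every learner makes $\Omega(T)$ mistakes on $\mathcal F(\mathbf A^{\rho,v})$, with one guard and $K+1$ inputs.*

The proof is in Appendix C.

### 4.1 Minimax Rates in the Realizable Setting

Theorem 3 gives no rate, and none is possible in that generality. For typical modes, there is a polynomial one.

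**Theorem 5 (Rates).** *Let $e=1$.*

*(i) For all $d$ and $K$, and Lebesgue almost every $\mathbf A\in\mathbb R^{Kd(d+1)}$, we have $\log N_T(\mathbf A)=O((T\log T)^{2/3})$. Hence, for every $k$ and $\mathcal U$,*
$$\operatorname M_{\mathcal L^\star}(T,\mathcal F(\mathbf A))=O\big((T\log T)^{2/3}\big).$$

*(ii) For all $d\ge 1$ and $K\ge2$, there is a nonempty open set of tuples for which every learner makes $\Omega(\sqrt T)$ mistakes, with one guard and three inputs.*

*(iii) For every function $r(T)=o(T)$, there is a nonresonant tuple on $\mathbb R^3$ such that, with one guard and two inputs, $\inf_{\mathcal L}\operatorname M_{\mathcal L}(T,\mathcal F(\mathbf A))>r(T)$ for infinitely many $T$.*

The constant in the mistake bound of (i) depends on $\mathbf A$, $k$ and $\mathcal U$, but not on the guards or the initial state. So a single, arbitrarily small random perturbation of the modes suffices, even if an adversary then places the guards through fixed points or along invariant hyperplanes. The proof is in Appendix D.

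### 4.2 Examples

**Structured families.** Let $\Delta$ be the diagonal matrix of the first $d$ primes, and take any linear space of tuples $(L_1,\dots,L_K)$ that contains $(\Delta,\dots,\Delta)$. For each nonempty $w$ and each $e$, the discriminant of the action of $L_w$ on polynomials of degree at most $e$ is a polynomial on this space. It does not vanish at $(\Delta,\dots,\Delta)$. So almost every tuple in the space is $e$-nonresonant for all $e$. This covers unconstrained, diagonal and symmetric modes. It also covers relay and quantized feedback, $x\mapsto Lx+b_i$, for almost every $L$ and all $b_i$.

**Explicit tuples.** Products of strictly totally positive matrices have simple eigenvalues (Gantmacher and Krein, 2002). Hence every tuple of strictly totally positive strict contractions is $1$-nonresonant. So is every tuple of expanding affine maps of the line, although such maps generate chaotic systems.

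**Greedy decoding.** In a one-layer selective state space model, token $i$ updates the state by an affine map $A_i$. Greedy decoding with a linear or ReLU head of fixed size is determined by boundedly many hyperplane guards, and inputs can model tokens inserted by a user. Our results show that, for almost every choice of the state updates, the state sequence is learnable under every head.

## 5 Agnostic Learnability

Let the class be autonomous and the sequence $x_0,\dots,x_T$ arbitrary. Raman et al. (2025) define two notions of regret. *Markovian regret* compares the learner's expected mistakes with $\inf_f\sum_t\mathbb 1\{f(x_{t-1})\ne x_t\}$. *Flow regret* compares them with $\inf_f\sum_t\mathbb 1\{f^t(x_0)\ne x_t\}$.

If two modes differ, $\mathcal F(\mathbf A)$ contains all thresholds on some segment. Its Littlestone dimension is then infinite, and by their characterization its Markovian regret is linear. That lower bound needs transitions that no mode can make.

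**Corollary 6.** *If $\mathbf A$ is known, regret $O\big(\sqrt{T\log(2N_T(\mathbf A))}\big)$ is achievable in both of the following cases:*

*(i) Flow regret on arbitrary sequences;*

*(ii) Markovian regret on sequences with $x_t\in\{A_1x_{t-1},\dots,A_Kx_{t-1}\}$ for all $t$.*

*This is $o(T)$ for every $e$-nonresonant tuple. For $e=1$ it is $O(T^{5/6}\log^{1/3}T)$ for almost every tuple.*

The proof is in Appendix E.

## 6 Discussion and Future Directions

The usual obstruction to learning hybrid systems online arises along their own trajectories only for a null set of modes. Several questions remain.

We have not determined the worst exponent among typical tuples, which lies between $1/2$ and $2/3$ when inputs are allowed. Replacing $\exp(-Cm^2)$ by $\exp(-Cm)$ in Lemma 13 would give $O(\sqrt{T\log T})$. This resembles the Diophantine property that Gamburd et al. (1999) conjectured for typical rotations. Our $\Omega(\sqrt T)$ bound uses inputs, so typical autonomous systems may be easier still. We have also not classified the resonant tuples that are learnable without an added input. Finally, our learners need exact observations and are not computationally efficient.

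## Appendix A. Proof of Lemma 2

An *expert* is specified by a table $\pi$ and $k(R+1)$ positive integers. It works in phases and uses $k$ of its integers in each phase. For each mode $i$ it stores a set $\mathcal D_i$ of transitions, initially empty.

At the start of a phase, let $x$ be the current state. Among the tuples consistent with the stored transitions, the expert selects by a fixed rule a tuple $\tilde{\mathbf A}$ minimizing $N_T$. It also selects an enumerated smallest orbit cover for $(\tilde{\mathbf A},x)$. Its $k$ integers name members $\psi_1,\dots,\psi_k$ of this cover.

In round $t$, let $v$ be the word of modes that the expert has guessed in the current phase. It guesses $i=\pi(\psi_1(v),\dots,\psi_k(v),u_t)$ and predicts $\tilde A_ix_{t-1}$. If the prediction is wrong, it adds $(x_{t-1},x_t)$ to $\mathcal D_i$ and starts a new phase. If any instruction is undefined, it predicts $0$ from then on.

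Fix a run of a system in $\mathcal F(\mathbf A)$. We construct, phase by phase, an expert that always guesses the true mode. Give it the true table. At the start of a phase, its stored transitions are consistent with $\mathbf A$, so $N_T(\tilde{\mathbf A})\le N_T(\mathbf A)$. Choose $\psi_j$ to cover the true guard $h_j$ along the true future word of modes, padded if necessary. Until the expert errs, the observed states are the states $\tilde A_vx$. So its guesses are right up to and including the round that ends the phase.

An error in mode $i$ means that $\tilde A_ix_{t-1}\ne A_ix_{t-1}$. Then $x_{t-1}$ lies outside the affine hull of the starting points stored in $\mathcal D_i$. This happens at most $d+1$ times per mode. So this expert errs at most $R$ times, and its integers are at most $N:=N_T(\mathbf A)$.

The learner $\mathcal L^\star$ runs weighted majority (Littlestone and Warmuth, 1994). The expert with integers $(n_j)$ starts with weight $K^{-2^k|\mathcal U|}\prod_j\frac1{n_j(n_j+1)}$, and these weights sum to $1$. The learner predicts a state of largest total weight and halves the weight of every expert that errs. Each mistake of the learner multiplies the total weight by at most $3/4$. So the number $M$ of mistakes satisfies
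$$(3/4)^M\ge2^{-R}\,K^{-2^k|\mathcal U|}\,(N+1)^{-2k(R+1)}.$$
Since $1/\log_2(4/3)<2.5$, the lemma follows. ∎

## Appendix B. Proof of Theorem 3

Replace a state by the vector of all its monomials of degree at most $e$, which lies in $\mathbb R^D$ for $D=\binom{d+e}{e}$. Guards become linear functionals, and the mode $A_i$ becomes a matrix $B_i$. The matrix $B_w$ is block triangular, and its diagonal blocks represent the symmetric powers of $L_w$ of orders $0,\dots,e$. So $e$-nonresonance says that **the nonzero eigenvalues of every nonempty product $B_w$ are simple**. Throughout this appendix, states are lifted states.

We use the following case of the Sauer–Shelah lemma: linear functionals $h$ on $\mathbb R^D$ induce at most $(n+1)^D$ patterns $\mathbb 1\{h>0\}$ on any $n$ points.

### B.1 A pumping lemma

The first lemma is known (Jacob, 1980; Okniński, 1998). We include its short proof.

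**Lemma 7.** *There is $r=r(D)$ with the following property. If $D\times D$ matrices $G_{ab}$, $1\le a<b\le r$, satisfy $G_{ac}=G_{bc}G_{ab}$ for $a<b<c$, then $\operatorname{rank}G_{ab}^2=\operatorname{rank}G_{ab}$ for some $a<b$.*

*Proof.* By Ramsey's theorem, we may pass to $2^D+3$ indices on which all $G_{ab}$ have the same rank $\ell$. If $\ell=0$ we are done. Otherwise the exterior powers $V_{ab}=\wedge^\ell G_{ab}$ have rank one and satisfy the same product rule. So the image of $V_{ab}$ depends only on $b$, and its kernel only on $a$. Thus $V_{ab}$ is a nonzero multiple of $y_bz_a^\top$ for suitable vectors $y_b,z_a$.

For each of the $2^D+1$ indices $b$ other than the first and last, $V_{bc}V_{ab}\neq0$ gives $z_b^\top y_b\ne0$. On these indices the matrix $(z_a^\top y_b)$ has nonzero diagonal and rank at most $2^D$, so it is not triangular. Hence $z_a^\top y_b\ne0$ for some $a<b$. Then $V_{ab}^2\ne0$, so $G_{ab}^2$ has rank $\ell$. ∎

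Given a word $w$, put $W_{t,s}=B_{w_s}\cdots B_{w_{t+1}}$ for $t<s$, and $W_{t,t}=I$. For a set $S$ of times and $t\in S$, let
$$\mathcal N_t(S)=\operatorname{span}\{W_{t,s}: s\in S,\ s\ge t\}.$$

**Lemma 8 (Pumping).** *For every $\eta\in(0,1)$ there is $M=M(\eta,K,D)$ with the following property. For every word of length $M-1$ and every $S\subseteq\{0,\dots,M-1\}$ with $|S|\ge\eta M$, there are $t_0<t$ in $S$ such that $G=W_{t_0,t}$ satisfies*
$$\operatorname{rank}G^2=\operatorname{rank}G\qquad\text{and}\qquad G^i\in\mathcal N_t(S)\ \text{ for all } i\ge0 .$$

*Proof.* We show by induction on $j$ that for every $\eta$ there is a length $M_j(\eta)$ for which either the conclusion holds or some $t\in S$ has $\dim\mathcal N_t(S)\ge j$. The case $j=D^2+1$ is the lemma. For $j=1$, take $M_1=1$.

For the step, let $m=M_j(\eta/2)$, $n=\lceil2r(2K)^m/\eta\rceil$ and $M_{j+1}(\eta)=mn$, with $r$ from Lemma 7. Divide the times into $n$ blocks of length $m$. At least $\eta n/2$ blocks contain at least $\eta m/2$ elements of $S$. The *pattern* of a block consists of the $m-1$ modes inside it and the positions of $S$ in it. There are at most $(2K)^m$ patterns, so $r$ of these blocks share one.

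Apply the induction hypothesis to that pattern. If the conclusion holds within a block, it holds for $S$. Otherwise we obtain times $t_1<\dots<t_r$ in $S$, at the same position in their blocks, and a space $\mathcal E\ni I$ of dimension at least $j$ contained in every $\mathcal N_{t_a}(S)$. Put $G_{ab}=W_{t_a,t_b}$. Since $W_{t_b,s}G_{ab}=W_{t_a,s}$, we have
$$\mathcal N_{t_a}(S)\supseteq\mathcal E+\mathcal EG_{ab}\qquad(a<b).$$
If $\mathcal EG_{ab}\not\subseteq\mathcal E$ for some pair, then $\dim\mathcal N_{t_a}(S)\ge j+1$. If not, every power of every $G_{ab}$ lies in $\mathcal E\subseteq\mathcal N_{t_b}(S)$, and Lemma 7 supplies a pair that satisfies the rank condition. ∎

### B.2 Most states have little cancellation

Fix $\eta$, let $M$ be as in Lemma 8, and let $\mathcal G$ be the finite set of products of between $1$ and $M$ matrices $B_i$. For $G\in\mathcal G$, let $v^G_j$ be complex eigenvectors for its nonzero eigenvalues, and let $\ell^G_j$ be the corresponding left eigenvectors, with $\ell_j^G(v^G_j)=1$. Put $V_G=\operatorname{span}_jv_j^G$. Every $x\in V_G$ equals $\sum_j\ell^G_j(x)v_j^G$. By nonresonance, $V_G$ is the image of $G$ on $\mathbb C^D$ whenever $\operatorname{rank}G^2=\operatorname{rank}G$.

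Call a state $x$ *$C$-good* for a functional $h$ if there is $G\in\mathcal G$ with
$$x\in V_G\qquad\text{and}\qquad\sum_j|h(v^G_j)|\,|\ell^G_j(x)|\le C\,|h(x)|.\tag{1}$$

**Lemma 9.** *There is $C=C(\mathbf A,e,\eta)\ge 1$ such that, for every $h$, any $M$ consecutive states of any orbit include at most $(D^2+1)\eta M$ that are not $C$-good.*

*Proof.* Call the states $x_0,\dots,x_{M-1}$ and put $y_s=h(x_s)=h(W_{0,s}x_0)$.

Any $D^2+1$ of the matrices $W_{0,s}$ satisfy a nontrivial relation $\sum c_sW_{0,s}=0$. Fix one relation for each of the finitely many choices of word and times. Then $\sum c_sy_s=0$. If these $y_s$ are all nonzero, the two largest terms $|c_sy_s|$ are within a factor $D^2$ of each other. So two of the $|y_s|$ are within a factor $C_1$, where $C_1$ does not depend on $h$ or the orbit.

Take a maximal set of nonzero values $|y_s|$, no two within a factor $C_1$. It has at most $D^2$ elements. Hence the times split into at most $D^2+1$ *groups*. In one group $y_s=0$, and in each of the others the values $|y_s|$ are within a factor $C_1^2$.

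Let $S$ be any subset of one group with $|S|\ge\eta M$, and take $t_0,t,G$ from Lemma 8. Then $x_t=Gx_{t_0}\in V_G$. For $i<D$, write $G^i$ as a linear combination of the $W_{t,s}$ with $s\in S$, $s\ge t$. There are finitely many words and sets $S$, so the coefficients can be taken uniformly bounded. Since $h(W_{t,s}x_t)=y_s$, we get
$$|h(G^ix_t)|\le C_2\,|y_t|\qquad(0\le i<D).$$
On the other hand, $h(G^ix_t)=\sum_j\lambda_j^i\,h(v_j^G)\,\ell_j^G(x_t)$, where the $\lambda_j$ are distinct. Inverting the Vandermonde matrix gives (1) for $x_t$. The constant $C$ is uniform because $\mathcal G$ is finite.

Thus every such $S$ contains a $C$-good time. So each group has fewer than $\eta M$ times that are not $C$-good. ∎

### B.3 Rounding the orbit tree

**Lemma 10.** *Let $\theta\in\mathbb R^N$ and $m\ge1$. Let $P$ range over integer polynomials of degree at most $m$ with coefficients at most $2^m$ in absolute value. Then the numbers $|P(\theta)|$ meet at most $C_Nm^{N+1}$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$. The constant depends only on $N$.*

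*Proof.* If they meet $2n$ intervals, we can choose $P_1,\dots,P_n$ with $0<|P_{i+1}(\theta)|<|P_i(\theta)|/2$. The $2^n$ subset sums take distinct values at $\theta$, so they are distinct polynomials. Their coefficients are at most $n2^m$ in absolute value. Hence $2^n\le(n2^{m+1}+1)^{(m+1)^N}$, which gives the bound. ∎

*Proof of Theorem 3.* Fix $\eta$ with $(D^2+1)\eta<1/2$, and let $C$ be as in Lemma 9. Partition $\mathbb C$ into cells as follows. The point $0$ is a cell. Each annulus $2^j\le|z|^2<2^{j+1}$ is divided into $O(C^2)$ cells, so that $|z-z'|\le|z|/(2C)$ whenever $z,z'$ share a cell.

Fix an initial state $x_0$. The *type* of a state $x$ records, for each $G\in\mathcal G$, whether $x\in V_G$ and which cell contains each $\ell^G_j(x)$.

For $|w|<T$, the number $|\ell^G_j(B_wx_0)|^2$ is an integer polynomial in the entries of $B_1,\dots,B_K$, $x_0$, $\operatorname{Re}\ell_j^G$ and $\operatorname{Im}\ell^G_j$. Its degree is $O(T)$ and its coefficients are at most $2^{O(T)}$. By Lemma 10, the states $B_wx_0$ have at most $T^{O(1)}$ types, with constants independent of $x_0$. Choose one representative state of each type, and write $\bar x$ for the representative of the type of $x$.

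Suppose that $x$ is $C$-good for $h$, with witness $G$. Then $x,\bar x\in V_G$, and by (1),
$$|h(\bar x)-h(x)|\le\sum_j|h(v^G_j)|\,\frac{|\ell_j^G(x)|}{2C}\le\frac{|h(x)|}2 .$$
So $h(\bar x)>0$ if and only if $h(x)>0$.

As $h$ varies, the Sauer–Shelah lemma gives at most $T^{O(1)}$ functions $w\mapsto\mathbb 1\{h(\overline{B_wx_0})>0\}$. By Lemma 9, along any path the function belonging to $h$ is wrong at no more than $(D^2+1)\eta T+M$ depths. We obtain an orbit cover by taking each of these functions and flipping its values on each set of depths of at most that size. Writing $H$ for the binary entropy,
$$\limsup_{T\to\infty}\frac{\log_2N_T(\mathbf A)}T\le H\big((D^2+1)\eta\big).$$
Let $\eta\to0$ and apply Lemma 2. ∎

## Appendix C. Proof of Theorem 4

**(i)** The linear part of a product of $n$ modes of $\mathbf A^{\rho,v}$ has the eigenvalues of some $L_w$, together with $\rho^n$. Outside a countable set of $\rho$, the number $\rho^n$ is never an eigenvalue of any $L_w$. Then $\mathbf A^{\rho,v}$ is nonresonant, and Theorem 3 applies.

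**(ii)** Let $w$ be a word of length $n$ that witnesses the resonance. We first find $\lambda\neq0$, $\kappa\in\mathbb C$, complex affine functions $p,q$, and $x_0,v_0\in\mathbb R^d$ such that
$$p\circ A_w=\lambda p,\qquad q\circ A_w=\lambda q+\kappa p,\qquad p(x_0)=1,\qquad q(x_0)=0,$$
and such that translation by $v_0$ fixes $p$ and adds $1$ to $q$.

If $L_w$ has the eigenvalue $1$, take $\lambda=1$, $p\equiv1$, $x_0=0$, a nonzero real linear $q$ with $q\circ L_w=q$, and $v_0$ with $q(v_0)=1$. Otherwise $L_w$ has a repeated eigenvalue $\lambda\notin\{0,1\}$. Let $p,q$ be the first two vectors of a triangularizing basis of the generalized $\lambda$-eigenspace of $h\mapsto h\circ A_w$, chosen real if $\lambda$ is real. The functions $1,p,q$, together with the conjugates of $p,q$ if $\lambda$ is not real, are linearly independent. So $(p,q)$ maps $\mathbb R^d$ onto $\mathbb R^2$ or $\mathbb C^2$ respectively, and $x_0,v_0$ exist.

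Put $v=L_{w_1}v_0$. This is nonzero, since translation by $L_wv_0$ adds $\lambda$ to $q$. Assume that $\rho^n\le|\lambda|/3$.

The inputs are $1,\dots,K$ and *test*. Input $i$ applies $A_i$ with $\sigma=0$. The test input applies $A_{w_1}$, with $\sigma=1$ if the guard is positive and $\sigma=-1$ otherwise. Nature repeats the inputs $(\text{test},w_2,\dots,w_n)$ for $J=\lfloor T/n\rfloor$ stages. Let $(x_j,z_j)$ now denote the state at the start of stage $j$, and let $\sigma_j$ be the outcome of its test. Then $z_j=z_0\rho^{nj}$ and $x_{j+1}=A_w(x_j+\sigma_jz_jv_0)$. By induction,
$$p(x_j)=\lambda^j,\qquad q(x_j)=\sum_{l<j}\sigma_lz_l\lambda^{j-l}+j\kappa\lambda^{j-1}.$$

Given any $(\sigma_0,\dots,\sigma_{J-1})\in\{\pm1\}^J$, let $\theta=\sum_{l<J}\sigma_lz_l\lambda^{-l}$ and take the guard $h=\operatorname{Re}(\theta p-q)$. If the first $j$ tests have outcomes $\sigma_0,\dots,\sigma_{j-1}$, then
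$$\theta p(x_j)-q(x_j)=\sigma_jz_j+\sum_{j<l<J}\sigma_lz_l\lambda^{j-l}-j\kappa\lambda^{j-1}.$$
The sum has modulus at most $z_j/2$. Choose $z_0>0$, independently of the signs, so large that the last term has modulus less than $z_j/2$ for all $j<J$. Then $\sigma_jh(x_j)>0$, so the next test has outcome $\sigma_j$.

Draw the signs uniformly. The two outcomes of a test lead to different states, so every learner makes at least $J/2$ mistakes in expectation. ∎

## Appendix D. Proof of Theorem 5

### D.1 Sparse hyperplane sections for one tuple

We use Grace's theorem (Grace, 1902) in the following form. The complex binary forms of a given positive degree carry a nondegenerate $\mathrm{SL}_2(\mathbb C)$-invariant bilinear form $[\cdot,\cdot]$, the apolarity form. If $P,Q$ are nonzero and $[P,Q]=0$, then every closed disc that contains all roots of $Q$ on the Riemann sphere contains a root of $P$.

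**Lemma 11.** *There are matrices $\Lambda_1,\dots,\Lambda_K\in\mathbb C^{d\times d}$ such that, for all nonzero $\xi,x\in\mathbb C^d$ and all $m$, at most $d^2m^2$ words $w\in[K]^{<m}$ satisfy $\xi^\top\Lambda_wx=0$.*

*Proof.* For $d=1$, take $\Lambda_i=1$. For $d\ge2$, choose $2K$ disjoint closed discs $D_i^\pm$. Let $g_i\in\mathrm{SL}_2(\mathbb C)$ map the complement of $D_i^-$ onto the interior of $D_i^+$. Let $\Lambda_i$ be the action of $g_i$ on binary forms of degree $d-1$, so that it moves roots by $g_i$. The equation becomes $[P,\,g_{w_n}\cdots g_{w_1}Q]=0$ for some nonzero forms $P,Q$, where $n=|w|$.

Say that a root $z$ of $Q$ *traces* the prefix of length $a$ if $g_{w_{l-1}}\cdots g_{w_1}z\in D^-_{w_l}$ for all $1\le l\le a$. Say that a root $y$ of $P$ *traces* the suffix of length $b$ if $g_{w_{l+1}}^{-1}\cdots g_{w_n}^{-1}y\in D^+_{w_l}$ for all $n-b<l\le n$. Since the discs are disjoint, a root traces at most one word of each length.

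Let $a$ and $b$ be the greatest lengths of a traced prefix and a traced suffix of $w$. Suppose that $a+b<n$, and put $l=a+1$. Once a root of $Q$ stops tracing, each further letter $i$ sends it into $D_i^+$. So all roots of $g_{w_l}\cdots g_{w_1}Q$ lie in $D^+_{w_l}$. Once a root of $P$ stops tracing, each further inverse letter sends it into a disc $D_i^-$. Since $l\le n-b$, no root of $g_{w_{l+1}}^{-1}\cdots g_{w_n}^{-1}P$ lies in $D_{w_l}^+$. By Grace's theorem and invariance, $w$ is not a solution.

So every solution has $a+b\ge n$. It is then determined by $n$, $a$, a root of $Q$ and a root of $P$. ∎

We now pass to affine maps. Let $E=d(d+1)+1$. For modes over a field $F$, put $\alpha_w=(L_w,b_w,1)\in F^E$, and let
$$\mathcal S(F)=\{(\xi x^\top,\ \tau\xi,\ c):\ \xi,x\in F^d,\ \tau,c\in F\}\subseteq F^E .$$
This cone is defined by the vanishing of $2\times2$ minors. For $\varphi\in\mathcal S(F)$,
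$$\varphi\cdot\alpha_w=\xi^\top(L_wx+\tau b_w)+c .$$
When $\tau=1$, this is the value of a guard at the state $A_wx$.

Put $Q_m=Kd^2m^3$. Call $Z\subseteq[K]^{<m}$ *thin* if there is a set of at most $d^2$ depths such that, after deleting all tree edges entering those depths, every component contains at most $Q_m$ words of $Z$. Subsets of thin sets are thin.

Let $\mathbb K$ be the algebraically closed field of complex Puiseux series in $s$. Give it the non-archimedean absolute value that is trivial on $\mathbb C$ and has $|s|=1/2$, and use the maximum norm on vectors. For a nonzero vector $x$, let $\bar x\in\mathbb C^d\setminus\{0\}$ be the coefficient of its lowest power of $s$. With $e_1$ the first basis vector, define the tuple $\mathbf A^*$ by
$$A_i^*(x)=s\Lambda_ix+i\,e_1,\qquad i\in[K].$$

**Lemma 12.** *For the tuple $\mathbf A^*$, every $m$, and every nonzero $\varphi\in\mathcal S(\mathbb K)$, the set $Z=\{w\in[K]^{<m}:\varphi\cdot\alpha_w=0\}$ is thin.*

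*Proof.* If $\xi=0$ or $(x,\tau)=0$, then $c\ne0$ and $Z$ is empty. Otherwise normalize so that $|\xi|=1$. We have $|b_w|\le1$, and a word $w\in Z$ of length $n$ satisfies
$$s^n\,\xi^\top\Lambda_wx=-\tau\,\xi^\top b_w-c.\tag{2}$$

*Case 1: $|c|>|\tau|$.* Then $|\xi^\top\Lambda_wx|=2^n|c|$. The elements $\xi^\top\Lambda x$, for $\Lambda\in\mathbb C^{d\times d}$, form a $\mathbb C$-space of dimension at most $d^2$. Nonzero elements with distinct absolute values are linearly independent over $\mathbb C$. So the words in $Z$ have at most $d^2$ different lengths. Cutting at those depths leaves at most one word of $Z$ in each component.

*Case 2: $|c|\le|\tau|$.* Let $n_1\in\{0,1,\dots,\infty\}$ be the least $n$ with $2^{-n}|x|\le|\tau|$. For $n<n_1$, equation (2) gives $|\xi^\top\Lambda_wx|<|x|$, and hence $\bar\xi^\top\Lambda_w\bar x=0$. By Lemma 11, at most $d^2m^2$ words of $Z$ are shorter than $n_1$. If $n_1\ge m$, we are done.

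Otherwise $\tau\ne0$, and we scale $\varphi$ so that $\tau=1$. Cut at depth $n_1$. Fix a word $v$ of length $n_1$ and put $x'=A_v^*x$, so that $|x'|\le1$. Suppose that $vw,vw'\in Z$, where $w\ne w'$ have equal length. Let $\sigma$ be the longest common suffix of $w$ and $w'$, preceded by the letters $i\ne j$. The modes preserve the unit ball, so
$$0=\xi^\top(A^*_wx'-A^*_{w'}x')=s^{|\sigma|}\,\xi^\top\Lambda_\sigma\big((i-j)e_1+y\big)\qquad\text{for some } |y|<1 .$$
Hence $\bar\xi^\top\Lambda_\sigma e_1=0$. By Lemma 11, there are at most $d^2m^2$ possibilities for $\sigma$.

For each length, the trie of the reversed words $w$ with $vw\in Z$ therefore has at most $d^2m^2$ branching nodes, and so at most $Kd^2m^2$ leaves. Summing over lengths, at most $Q_m$ words of $Z$ extend $v$. ∎

### D.2 Transfer to almost every tuple

From here on, norms of real vectors are Euclidean.

**Lemma 13.** *For almost every real $\mathbf A$ there is $C$ such that, for all large $m$ and all nonzero $\varphi\in\mathcal S(\mathbb R)$, the set*
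$$Z_m(\varphi)=\{w\in[K]^{<m}:\ |\varphi\cdot\alpha_w|\le\exp(-Cm^2)\,\|\varphi\|\}$$
*is thin.*

*Proof.* By the main theorem of elimination theory, there is a finite set $\mathcal R$ of integer polynomials in $E$ vectors of length $E$, depending only on $d$, with the following property. Over any algebraically closed field $F$ of characteristic zero, all members of $\mathcal R$ vanish at $(\beta_1,\dots,\beta_E)$ if and only if some nonzero $\varphi\in\mathcal S(F)$ annihilates every $\beta_l$.

Let $\mathcal P_m$ consist of those polynomials
$$\mathbf A\mapsto R(\alpha_{w^1},\dots,\alpha_{w^E}),\qquad R\in\mathcal R,\quad w^1,\dots,w^E\in[K]^{<m},$$
that are not identically zero. They have integer coefficients and degree at most $C_1m$. There are at most $|\mathcal R|(K+1)^{mE}$ of them.

Let $N=Kd(d+1)$ and fix a cube $\Omega=[-\varrho,\varrho]^N$ with $\varrho\ge2$. Every nonzero integer polynomial has supremum at least $1$ on $\Omega$. This follows by induction on $N$ from Chebyshev's bound that a monic polynomial has supremum at least $1$ on $[-2,2]$.

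The inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial $P$ and a set $\omega\subseteq\Omega$ of positive measure,
$$\sup_\Omega|P|\le\big(4N\operatorname{vol}\Omega/\operatorname{vol}\omega\big)^{\deg P}\sup_\omega|P|.$$
So for $P\in\mathcal P_m$, the set where $|P|\le\exp(-C_2m^2)$ has relative volume at most $4N\exp(-C_2m/C_1)$. For large $C_2$, the sum of these volumes over all $P\in\mathcal P_m$ and all $m$ is finite. By the Borel–Cantelli lemma, almost every $\mathbf A\in\Omega$ satisfies
$$|P(\mathbf A)|>\exp(-C_2m^2)\qquad\text{for all large } m \text{ and all } P\in\mathcal P_m.\tag{3}$$

Fix such an $\mathbf A$ and take $C=C_2+1$. Suppose that $\|\varphi\|=1$ and that $Z=Z_m(\varphi)$ is not thin. Choose $w^1,\dots,w^E\in Z$, with repetitions allowed, so that the vectors $\alpha_{w^l}(\mathbf A^*)$ span the same $\mathbb K$-space as all the $\alpha_w(\mathbf A^*)$ with $w\in Z$. By Lemma 12, no nonzero member of $\mathcal S(\mathbb K)$ annihilates them. So some $R\in\mathcal R$ is nonzero on them, and it defines a polynomial $P\in\mathcal P_m$.

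Now evaluate at the real tuple $\mathbf A$. The vectors $\alpha_{w^l}-(\varphi\cdot\alpha_{w^l})\varphi$ are annihilated by $\varphi$, so $R$ vanishes on them. They are within $\exp(-Cm^2)$ of the vectors $\alpha_{w^l}$, whose norms are at most $\exp(O(m))$. The mean value theorem gives $|P(\mathbf A)|\le\exp(O(m)-Cm^2)$. For large $m$ this contradicts (3).

Finally, countably many such cubes cover $\mathbb R^N$. ∎

### D.3 The upper bound

*Proof of (i).* Let $\mathbf A$ satisfy Lemma 13 and have invertible modes. Almost every tuple does. Fix $x_0$ and a large block length $m$. Choose $C_3\ge 0$ with $\|\alpha_w\|\le\exp(C_3m)$ for $|w|<m$, and put $\delta=\frac12\exp(-Cm^2-C_3m)$.

*A net of guards.* Let $r_-$ and $r_+$ be the least and greatest values of $\|(x,1)\|$ over the states $x=A_wx_0$ with $|w|<T$. By invertibility, $r_+/r_-\le\exp(O(T))$.

The two constant functions cover all guards whose sign is constant on the tree. Any other guard can be scaled to $h(x)=\xi^\top x+c$ with $\|\xi\|=1$ and $|c|\le r_+$. Round $\xi$ to a point $\tilde\xi$ of a $\delta$-net of the unit sphere. Round $c$ toward zero to a point $\tilde c$ of $\{0\}\cup\{\pm\delta r_-(1+\delta)^j:j\ge0\}$. Then $|c-\tilde c|\le\delta\max(|\tilde c|,r_-)$. The number of rounded guards $\tilde h$ is $\exp(O(m^2+\log T))$.

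For a state $x$ of the tree, let $\varphi_x=(\xi x^\top,\xi,c)$, and define $\tilde\varphi_x$ likewise. Then $\|\varphi_x-\tilde\varphi_x\|\le2\delta\|\tilde\varphi_x\|$. So for $|w|<m$,
$$|h(A_wx)-\tilde h(A_wx)|\le\exp(-Cm^2)\,\|\tilde\varphi_x\| .$$
Hence $h$ and $\tilde h$ have the same sign at $A_wx$ unless $w\in Z_m(\tilde\varphi_x)$. This exceptional set is thin, and it depends only on $\tilde h$ and $x$.

*The cover.* Given $\tilde h$, cut the tree at the depths divisible by $m$. Cut each resulting subtree, with root state $x$, at the depths that witness the thinness of $Z_m(\tilde\varphi_x)$. A path meets at most $(d^2+1)\lceil T/m\rceil$ components. Each component has at most $Q_m$ exceptional nodes. On these nodes, guards induce at most $(Q_m+1)^{d+1}$ patterns, which we enumerate.

A member of the cover is specified by $\tilde h$ and a sequence of $(d^2+1)\lceil T/m\rceil$ indices. At an exceptional node in the $j$-th component from the root, it follows the pattern named by the $j$-th index, or outputs $0$ if there is no such pattern. At every other node it follows $\tilde h$. For every guard and every path, some member is correct along the whole path. Therefore
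$$\log N_T(\mathbf A)=O\big(m^2+\log T+\lceil T/m\rceil\log m\big).$$
Take $m=\lceil(T\log T)^{1/3}\rceil$ and apply Lemma 2. ∎

### D.4 The lower bounds

*Proof of (ii).* Suppose that $A_1,A_2$ are invertible strict contractions that map the closed unit ball into its interior, with disjoint images. This is a nonempty open condition. Let $p$ be the fixed point of $A_1$, and start at $x_0=p$.

The $2^n$ points $A_wp$, $w\in\{1,2\}^n$, have pairwise distances at least $\exp(-O(n))$, as one sees by removing the longest common suffix of two words. So they lie in distinct cells of a grid of mesh $\mu=\exp(-O(n))$. Some coordinate of these points then meets at least $2^{n/d}$ grid intervals. With $J=\lfloor n/d\rfloor-2$, we can select $2^J+1$ of the points whose values in that coordinate are $\mu$-separated. Let the guard be a threshold on that coordinate, drawn uniformly from the $2^J$ midpoints between consecutive values.

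Inputs $1$ and $2$ apply $A_1$ and $A_2$. A third input, *test*, applies $A_1$ or $A_2$ according to the guard. From any state in the ball, nature can steer to within $\mu/4$ of any selected point $A_wp$. It applies $A_1$ for $O(n)$ steps and then applies $w$.

Nature uses this to run a binary search for the threshold, with $J$ tests and $O(n^2)$ rounds in total. Given the past, each test is a fair choice between two distinct states. Taking $n$ to be a small multiple of $\sqrt T$ gives $J/2=\Omega(\sqrt T)$ expected mistakes. ∎

*Proof of (iii).* Let $\mathbf A_\beta$ be the single rotation of $\mathbb R^2$ by the angle $\beta$, and consider $\mathbf A_\beta^{1/3,\,e_1}$. The linear part of a product of $n$ of its modes has eigenvalues $\exp(\pm\mathrm in\beta)$ and $3^{-n}$. So the tuple is nonresonant when $\beta/\pi$ is irrational.

When $\beta/\pi$ is rational, some power $n$ of the rotation is the identity. The construction of Appendix C then applies with $\lambda=1$ and any nonzero $v_0$, and in particular with $v=e_1$. It forces $\lfloor T/n\rfloor/2$ mistakes, which exceeds $r(T)$ for large $T$. For fixed $T$, it depends on finitely many strict inequalities. So the same initial state, guards and inputs work for all nearby angles.

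Hence, for each $j$, the angles for which the minimax number of mistakes exceeds $r(T)$ for some $T\ge j$ contain a dense open set. By Baire's theorem, some $\beta$ with $\beta/\pi$ irrational lies in all of these sets. ∎

## Appendix E. Proof of Corollary 6

After seeing $x_0$, take a smallest orbit cover $\Psi$ for $(\mathbf A,x_0)$. Form one expert for each table $\pi$ and each $(\psi_1,\dots,\psi_k)\in\Psi^k$. There are at most $n=K^{2^k}N_T(\mathbf A)^k$ experts.

For (i), each expert builds its own word $v$ by repeatedly appending $\pi(\psi_1(v),\dots,\psi_k(v))$, and predicts $A_vx_0$. By the covering property, every trajectory $(f^t(x_0))_{t\le T}$ is the prediction sequence of some expert.

For (ii), let $w_t$ be the least index with $x_t=A_{w_t}x_{t-1}$. In round $t$, with $v=w_1\cdots w_{t-1}$, the expert applies the mode $\pi(\psi_1(v),\dots,\psi_k(v))$ to $x_{t-1}$. For every $f$, some expert predicts $f(x_{t-1})$ in every round.

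In both cases, randomized exponential weights has expected regret at most $\sqrt{(T/2)\ln n}$ against the best expert (Cesa-Bianchi and Lugosi, 2006). The stated rates follow from Theorems 3 and 5. ∎
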